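# Integer feasibility from the affine hull and the Edmonds-Johnson property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the integer matrices $A$ for which every polyhedron $\{x: l\le Ax\le u\}$ with integer bounds contains an integer point as soon as its affine hull does. The obstructions are the $1\times1$ minors $(k)$, $k\ge3$, and one $3\times 2$ minor. The same matrices are exactly those for which every fractional optimum of a feasible integer program is within one unit, on each row, of an integer optimum. The class contains the edge-vertex incidence matrices of bidirected graphs and the bimodular matrices. Its members have the weak Edmonds-Johnson property, and integer feasibility over them is polynomial. When they contain an identity matrix, optimization takes $4^k$ times a polynomial, where $k$ is the additive integrality gap. We then show that a bimodular matrix has Chvátal rank at most one for all integer bounds if and only if it has no $K_4$ minor. This proves a conjecture of Gerards and Schrijver, which is false in general, for all matrices with subdeterminants at most 2 in absolute value.

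**Keywords:** integer feasibility, forbidden minors, bidirected graphs, bimodular matrices, Edmonds-Johnson property

## 1 Introduction

Given an integer $m\times n$ matrix $A$ with rows $a_1,\dots,a_m$, and vectors $l,u$ whose entries are integer or infinite, let
$$P=P(l,u)=\{x\in\mathbb R^n: l\le Ax\le u\}.$$
Bounds on the variables, if any, count as rows of $A$. We assume that $A$ has rank $n$, which can be arranged by a unimodular change of variables. We write $P_I$ for the integer hull of $P$. Its Chvátal-Gomory closure $P'$ is obtained by adding all *CG-cuts* $hx\le\lfloor\beta\rfloor$, where $h$ is integer and $hx\le\beta$ is valid for $P$.

If $A$ is totally unimodular, then $P$ has an integer point whenever it is non-empty. Two larger classes come close to this. The first consists of the edge-vertex incidence matrices of bidirected graphs, that is, the matrices with
$$\sum_{j=1}^n|a_{ij}|\le2\quad\text{for all } i. \tag{1}$$
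Schrijver [19] gave a polynomial feasibility algorithm for them. Bonomo, Oriolo, Snels and Stauffer [3] applied it to clique covers in claw-free perfect graphs. They showed that, for these matrices, $P_I=\emptyset$ implies $P'=\emptyset$, and called this the *weak Edmonds-Johnson property*. They also raised the question of extending total unimodularity to integer feasibility.

The second class consists of the *bimodular* matrices, whose $n\times n$ subdeterminants lie in $\{0,\pm1,\pm2\}$. Veselov and Chirkov [22] proved that for such a matrix every full-dimensional $P$ contains an integer point.

The two results have different proofs, but in both the only obstruction to rounding is a system of equations. This suggests a definition.

**Definition 1.** *The matrix $A$ is* semi-unimodular *if every non-empty $P(l,u)$ whose affine hull contains an integer point contains an integer point.*

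For such a matrix, feasibility is decided by linear programming followed by one linear Diophantine system. This test is the counterpart of the combined linear and affine relaxation used in constraint satisfaction [4].

The two classes are also alike in optimization. Under (1), some integer optimum lies next to the fractional one [15, 11, 13], and vertex cover is fixed-parameter tractable above its linear relaxation [14, 12]. For bimodular matrices, the constraints that are slack at a fractional optimum can be dropped [22], as in Gomory's asymptotic relaxation [10]. This is the first step of the algorithm in [2].

A matrix $A_0$ has the (full) *Edmonds-Johnson property* if $P'=P_I$ for all integer bounds when $A=\binom{A_0}{I}$. The name comes from the matching theorem of [7]. Gerards and Schrijver [9] proved that, under (1), the only obstruction is an odd $K_4$. They later conjectured a characterization by two minors for all *totally half-modular* matrices, those whose nonsingular square submatrices have half-integral inverses (see [6]). Del Pia [5] recently disproved the conjecture. His counterexamples have a subdeterminant equal to 4, and the cases known to hold are defined by graphs.

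The paper is organized as follows. In Section 2.1 we characterize the semi-unimodular matrices by forbidden minors. We also show that proximity one, and exactness of the asymptotic relaxation, each define the same class. No assumption is made on the entries or the structure of $A$. Section 2.2 gives examples and shows that feasibility becomes NP-complete at proximity two. Section 2.3 treats optimization. In Section 3 we determine the bimodular matrices for which one round of CG-cuts gives the integer hull, and deduce the conjecture for subdeterminants at most 2.

We do not characterize the weak Edmonds-Johnson property itself: semi-unimodularity is sufficient for it, but not necessary.

## 2 Semi-unimodular matrices

### 2.1 The forbidden minors

For a set $N$ of rows, let
$$\Lambda_N=\{x\in\mathbb Z^n: a_ix=0\text{ for all } i\in N\}.$$
The values of a row $a_i$ on $\Lambda_N$ form a group $d\,\mathbb Z$, and we write $d_N(i)$ for this number $d\ge0$.

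An integer matrix $B$ with $r$ columns is a *minor* of $A$ if there are sets $N,S$ of rows such that
$$\{A_Sx:x\in\Lambda_N\}=B\,\mathbb Z^r,$$
up to the order and the signs of the rows in $S$. Thus $(k)$ is a minor exactly when $d_N(i)=k$ for some $N$ and $i$. The *forbidden minors* are
$$(k)\ \text{ for } k\ge3,\qquad\text{and}\qquad T=\begin{pmatrix}2&0\\0&2\\2&2\end{pmatrix}.$$
The matrix $T$ defines the triangle $2x_1\ge1$, $2x_2\ge1$, $2x_1+2x_2\le3$, which has an interior but no integer point.

The first family of minors expresses half-integrality (compare [1]).

**Lemma 1.** *The matrix $A$ has no minor $(k)$ with $k\ge3$ if and only if $2B^{-1}$ is integer for every nonsingular $n\times n$ submatrix $B$.*

*Proof.* The column of $B^{-1}$ indexed by row $i$ is $g/(a_ig)$, where $g$ generates $\Lambda_{B-i}$. Since $|a_ig|=d_{B-i}(i)$, this gives necessity.

Conversely, let $d_N(i)\neq0$. Extend a maximal independent subset of $N$, together with $i$, to a nonsingular $B$. The column of $2B^{-1}$ indexed by $i$ lies in $\Lambda_N$, and $a_i$ takes the value 2 on it. So $d_N(i)\le 2$. ∎

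The next lemma holds for every integer matrix. In particular, its algorithm can be run without knowing whether $A$ is semi-unimodular.

**Lemma 2.** *Given $A$ and a polyhedron $P(l,u)$ whose affine hull contains an integer point, one can find in polynomial time either an integer point of $P(l,u)$ or a forbidden minor of $A$.*

*Proof.* Start with $F=P$. As long as $F$ has a facet whose affine hull contains an integer point, replace $F$ by that facet. There are at most $n$ replacements. Each test uses linear programming and a linear Diophantine system formed from the input rows, so it takes polynomial time [18].

For the final $F$, let $z$ be an integer point of $\mathrm{aff}(F)$, and let $N$ be the set of rows that are constant on $F$. Then $\mathrm{aff}(F)\cap\mathbb Z^n=z+\Lambda_N$. If any of the numbers $d$ met below is at least 3, we return the corresponding minor and stop.

Inside its affine hull, $F$ is described by one inequality for each facet. Suppose that such an inequality is a bound on row $i$. Then $i\notin N$, and the bound is not a value of $a_i$ on $z+\Lambda_N$. Hence $d_N(i)=2$, and the bound differs from $a_iz$ by an odd number.

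Two such rows that are proportional on $\Lambda_N$ agree there up to sign. Let $S$ contain one row from each proportionality class. Then
$$F=\{x\in\mathrm{aff}(F): a_i(x-z)\in I_i\text{ for all } i\in S\},$$
where each interval $I_i$ has positive length and ends that are odd or infinite. So $I_i$ contains an even integer $2t_i$.

Suppose first that the rows in $S$ are linearly independent on $\Lambda_N$. For $i\in S$, the number $d_{N\cup S-i}(i)$ is even and non-zero, hence equal to 2. Choose $g_i\in\Lambda_{N\cup S-i}$ with $a_ig_i=2$. Then $z+\sum_{i\in S}t_ig_i$ is an integer point of $F$.

Otherwise, take a minimal dependent subset of $S$. It has at least three elements. Move all of them into $N$ except three, say $i,j,k$. These three are minimally dependent on the new $\Lambda_N$, and they take even values there.

If one of them is set to zero, the other two become proportional and both have $d=2$, so they agree up to sign. The dependency among the three therefore has coefficients $\pm1$. As in the previous case, $(a_i,a_j)$ takes every value in $2\mathbb Z^2$. Hence $T$ is a minor. ∎

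We now pass from feasibility to optimization.

**Lemma 3.** *Let $A$ be semi-unimodular and let $x^*$ maximize $cx$ over $P(l,u)$. Let $z$ be an integer point satisfying the constraints that are tight at $x^*$. Then $P(l,u)$ contains an integer point $z'$ with $cz'\ge cz$ and $\|A(z'-x^*)\|_\infty\le1$.*

*Proof.* Define a polyhedron $Q$ by confining each row $a_i$ to an interval:

- if $a_ix^*\notin\mathbb Z$, the interval $[\lfloor a_ix^*\rfloor,\lceil a_ix^*\rceil]$;
- if $a_ix^*\in\mathbb Z$, the interval with ends $a_ix^*$ and $a_ix^*+\mathrm{sign}(a_iz-a_ix^*)$.

For small $\varepsilon>0$, the point $x^*+\varepsilon(z-x^*)$ lies in $Q$, and strictly inside every interval of positive length. So $\mathrm{aff}(Q)$ is defined by the rows with $a_iz=a_ix^*$, and it contains $z$. Therefore $Q$ contains an integer point $z'$, and $\|A(z'-x^*)\|_\infty\le1$.

The bounds are integer and $z$ satisfies those that are tight at $x^*$, so $Q\subseteq P$. On a tight row, $a_i(z-z')$ is zero or has the sign of $a_i(z-x^*)$. Hence $x^*+\varepsilon(z-z')\in P$ for small $\varepsilon>0$, and optimality of $x^*$ gives $c(z-z')\le0$. ∎

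**Theorem 1.** *For an integer matrix $A$, the following are equivalent.*

(a) *$A$ has no minor $(k)$ with $k\ge3$, and no minor $T$.*

(b) *$A$ is semi-unimodular.*

(c) *Whenever $P(l,u)$ has an integer point and $x^*$ maximizes a linear function over $P(l,u)$, some integer optimum $z$ satisfies $\|A(z-x^*)\|_\infty\le1$.*

(d) *Whenever $x^*$ maximizes a linear function over $P(l,u)$, deleting the constraints that are slack at $x^*$ changes neither integer feasibility nor the optimal integer value.*

*Proof.* Lemma 2 shows that (a) implies (b). Lemma 3 shows that (b) implies (c) and (d). We prove that a forbidden minor violates both (c) and (d). In each case we impose $a_ix=0$ for all $i\in N$.

Suppose that $d_N(i)=k\ge3$. Minimize $a_ix$ subject to $a_ix\ge1$. The fractional value is 1 and the integer value is $k$, so (c) fails. The further constraint $a_ix\le2$ is slack at the optimum and removes all integer points, so (d) fails.

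Suppose that three rows, suitably signed, give the minor $T$, with values $y_1$, $y_2$ and $y_3=y_1+y_2$. Minimize $y_3$ subject to $y_1,y_2\ge1$. The fractional value is 2 and the integer value is 4, so (c) fails. The further constraint $y_3\le3$ shows that (d) fails. ∎

**Corollary 1.** *Let $A$ be semi-unimodular and $P=P(l,u)$. Then $P_I=\emptyset$ if and only if $P'=\emptyset$. In polynomial time one can decide whether $P_I=\emptyset$, find an integer point if there is one, and compute the largest and smallest value of every row on $P_I$.*

*Proof.* Suppose that $P\ne\emptyset$ and $P_I=\emptyset$. Then $\mathrm{aff}(P)$ has no integer point, so some integer vector $h$ takes a constant non-integer value on $P$ [18, Corollary 4.1a]. The corresponding CG-cut makes $P$ empty.

Lemma 2 finds an integer point when there is one. Suppose that $P_I\neq\emptyset$ and that a row has finite maximum $\beta$ on $P$. By (c), its maximum on $P_I$ is $\lfloor\beta\rfloor$ or $\beta-1$, and one feasibility test tells which. If the row is unbounded on $P$, it is unbounded on $P_I$. ∎

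The last assertion extends the computation of the *tight closure* discussed in [3]. The matrix $T$ shows that the first assertion does not characterize the class: rounding the bounds on its three rows gives a totally unimodular system.

### 2.2 Examples, and what happens at distance two

**Proposition 1.** *The following matrices are semi-unimodular.*

(i) *Matrices satisfying (1).*

(ii) *Bimodular matrices.*

(iii) *Nonsingular square matrices $A$ with $2A^{-1}$ integer.*

(iv) *The matrix in the variables $(x,y)$ with rows $Ax$ and $M\binom{ax}{y}$. Here $A$ is semi-unimodular, $a$ is a row of $A$, and $M$ is totally unimodular and contains an identity matrix.*

*Proof.* (i) The equations in $N$ set some variables to zero and identify others up to sign. In the remaining free variables $t_j$, the rows again satisfy (1). So $d_N\le2$, with equality only for rows $\pm2t_j$. Three such rows that are pairwise independent are independent.

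(ii) Choose a basis of $\mathbb Z^n$ that extends a basis of $\Lambda_N$. Suppose that rows $i,j$ are independent on $\Lambda_N$. Extend them and a maximal independent subset of $N$ to a nonsingular submatrix. In the chosen basis this submatrix is block triangular, and $d_N(i)d_N(j)$ divides its determinant. So $T$ is not a minor. Lemma 1 excludes the others.

(iii) Apply Lemma 1, and note that the rows outside $N$ are independent on $\Lambda_N$.

(iv) Split $N$ into a set $N_1$ of rows of $A$ and a set $N_2$ of rows of $M$. Let $\Gamma$ be the lattice of integer vectors $(t,y)$ on which $N_2$ vanishes. By total unimodularity, $t$ either vanishes on $\Gamma$ or takes the value 1. So $x$ ranges over $\Lambda_{N_1+a}$ or over $\Lambda_{N_1}$.

A row of $M$ either takes the value 1 at a point of $\Gamma$ with $t=0$, or equals $0$ or $\pm t$ on $\Gamma$. Hence every row with $d\ge2$ is a copy of a row of $A$, up to sign, and any forbidden minor would be a minor of $A$. ∎

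Parts (i) and (ii) give one proof of the weak Edmonds-Johnson theorem of [3] and of the feasibility theorem of [22]. Part (iii) encodes linear equations modulo 2. Part (iv) allows, for instance, each variable of a system satisfying (1) to be the value of a flow in a network of its own.

Adding the rows $2x_j$ preserves (1). Condition (c) then puts some integer optimum within $\frac12$ of $x^*$ in every variable. This is the persistency theorem of Nemhauser and Trotter [15].

The proof of Theorem 1 shows that a matrix violating (c) violates it by a distance of at least 2. At that distance tractability is lost.

**Proposition 2.** *Integer feasibility is NP-complete for matrices satisfying (c) with 2 in place of 1.*

*Proof.* Membership in NP is standard [18]. Take an instance of positive one-in-three satisfiability [17], with an integer unknown $y_p$ for each occurrence of a variable. Require the three unknowns of each clause to sum to 1, and occurrences of the same variable to be congruent modulo 2.

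If this system has no solution, the instance is unsatisfiable. Otherwise, write its solution set as $y^0+A\mathbb Z^n$ with $A$ of rank $n$, in polynomial time. The instance is satisfiable if and only if $Ax\ge-y^0$ has an integer solution.

To check the distance condition, take any bounds, a fractional optimum $x^*$ and an integer optimum $z$. Put $v=A(z-x^*)$. The entries of $v$ sum to zero on each clause. The lattice $A\mathbb Z^n$ contains $2(e_p-e_q)$ whenever $p,q$ belong to the same clause.

While such a pair has $v_p>1$ and $v_q<-1$, subtract this vector from $Az$. Each changed row moves toward its value at $x^*$, and does not pass the floor or ceiling of that value. So $z$ stays feasible, and it stays optimal by the last step in the proof of Lemma 3. The norm $\|v\|_2$ decreases, so the process ends. At the end, the three entries of each clause are all at most 1 or all at least $-1$. Hence $\|v\|_\infty\le2$. ∎

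The matrices in this proof need not contain an identity matrix.

### 2.3 An algorithm for optimization

Optimization over semi-unimodular matrices is NP-hard, since it includes vertex cover. The branching algorithm for vertex cover above the linear relaxation [14, 12] does extend, however, once persistency is replaced by condition (d).

**Theorem 2.** *Let $A$ be semi-unimodular and contain the $n\times n$ identity matrix. Let $c$ be an integer vector, and suppose that $\beta=\max\{cx:x\in P(l,u)\}$ is finite. For an integer $k\ge0$, one can find an integer optimum, or conclude that no integer point has value at least $\beta-k$, in time $4^k$ times a polynomial in $k$ and the input size.*

*Proof.* It suffices to look for an integer point with $cx\ge\delta$, for each integer $\delta\in[\beta-k,\beta]$. We do this recursively. If the current polyhedron $P$ is empty, or its fractional value is below $\delta$, we report failure.

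Otherwise, take $x^*$ in the relative interior of the optimal face. Let $C$ be defined by the constraints tight at $x^*$, and let $N$ be their rows. By (d), we may replace $P$ by $C$. Lemmas 2 and 3 turn an integer point of $C$ into one of $P$ that is at least as good, in polynomial time.

The optimal face of $C$ is $x^*+\mathrm{span}(\Lambda_N)$. Both $C$ and $c$ are invariant under translation by this subspace.

If $\Lambda_N\ne\{0\}$, it contains a vector with an odd entry. The corresponding unit row $j$ has $d_N(j)=1$. By translation, we may impose $x_j=0$ without changing the fractional or the integer value. Add $j$ to $N$, and repeat until $\Lambda_N=\{0\}$.

The fractional optimum $x^0$ is now unique. If it is integer, return it. Otherwise choose a fractional entry $x^0_j$, and recurse on $x_j\le\lfloor x^0_j\rfloor$ and on $x_j\ge\lceil x_j^0\rceil$.

In both branches the fractional value decreases strictly. By Lemma 1 it decreases by at least $\frac12$. So the depth is at most $2k+1$.

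The entries of each inverse $B^{-1}$ in Lemma 1 are at most 2 in absolute value, since the unit rows belong to $A$. Hence the bounds gain only $O(\log(n+1))$ bits at each level. ∎

## 3 $l\le Ax\le u$ when $A$ is bimodular

We now ask when one round of CG-cuts gives the whole integer hull. Let $K_4$ also denote the $6\times4$ edge-vertex incidence matrix of the complete graph on four vertices. We show that it is the only obstruction among bimodular matrices.

Condition (d) reduces the question to cones, and a bimodular cone is a totally unimodular cone with one parity constraint [22, 2]. We then follow the plan used for graphs in [9, 8]: split along separations of order two until the relevant binary matroid is regular or small. Lemma 4 takes the place of the arguments that use the graph.

### 3.1 Odd circuits in regular spaces

A space $V\subseteq\mathbb R^E$ is *regular* if it is the kernel of a totally unimodular matrix. We use the following standard facts [16, 18].

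- The minimal supports of $V$ are the circuits of a regular matroid $M$. Its binary cycle space is $V\cap\mathbb Z^E$ reduced modulo 2.
- Each circuit is the support of a $\{0,\pm1\}$-vector of $V$. Every vector of $V$ is a non-negative combination of such vectors that conform to it in sign.
- The matroid $M$ determines $V$ up to changing the signs of coordinates.
- Deletion sets a coordinate to zero and contraction projects it away, both in $V$ and in $V\cap\mathbb Z^E$.

A *parity* is a homomorphism $\gamma:V\cap\mathbb Z^E\to\mathbb Z_2$. A vector $y$ is *odd* if $\gamma(y)=1$, and a circuit is odd if its $\{0,\pm1\}$-vectors are. A *signature* is a set $K\subseteq E$ with $y(K)\equiv\gamma(y)\pmod 2$ for all $y\in V\cap\mathbb Z^E$.

Let $\hat M$ be the binary matroid on $E+\ell$ with cycle space $\{(y\bmod2,\gamma(y))\}$. Then $\hat M/\ell=M$. Writing $F_7$ for the Fano matroid, we need three published results.

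- **(M1)** [20, applied to the dual of $\hat M$] Let $\gamma\ne0$, and suppose that $\hat M$ has no $F_7$ minor containing $\ell$. For any non-negative weights on $E$, the minimum weight of an odd circuit equals the maximum value of a fractional packing of signatures.
- **(M2)** [21] A 3-connected binary matroid with no $F_7$ minor is regular or isomorphic to $F_7^*$.
- **(M3)** [16, Section 4.3] Let $M_0$ be a connected minor of a connected matroid, and let $e$ be an element outside $M_0$. Deleting $e$ or contracting $e$ gives a connected matroid that still has $M_0$ as a minor.

Given forward and backward costs $w^+,w^-\in\mathbb R^E_+$, put
$$w(y)=\sum_e\big(w_e^+\max(y_e,0)+w_e^-\max(-y_e,0)\big).$$
For $\pi\in\mathbb R^E$, define undirected costs by
$$w^\pi_e=\min(w_e^++\pi_e,\ w_e^--\pi_e).$$
Our aim is to choose $\pi\in V^\perp$ so that a lower bound on odd vectors survives when directions are forgotten.

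**Lemma 4.** *Let $U\subseteq\mathbb R^{E+p}$ be regular, with vectors written $(y,t)$. Let $\mu\in\mathbb R$ and $\rho\ge0$ satisfy $w(y)+\mu t\ge\rho|t|$ on $U$. Then there is $\pi\in\mathbb R^E$ such that $\pi y=\mu t$ on $U$, $w^\pi\ge0$, and $w^\pi(J)\ge\rho$ for every circuit $J+p$ of $U$.*

*Proof.* We have $w(y)\ge(-\mu\pm\rho)t$ on $U$, and $w(y)=\max\{\sigma y:-w^-\le\sigma\le w^+\}$. By linear programming duality, there are $\sigma^+,\sigma^-$ between $-w^-$ and $w^+$ with $\sigma^\pm y=(-\mu\pm\rho)t$ on $U$.

Put $\pi=-\frac12(\sigma^++\sigma^-)$. Then $\pi y=\mu t$ on $U$, and $w_e^\pi\ge\frac12|\sigma_e^+-\sigma_e^-|$ for every $e$. If $(y,1)$ is the $\{0,\pm1\}$-vector of a circuit $J+p$, then
$$w^\pi(J)\ge\tfrac12(\sigma^+-\sigma^-)y=\rho. \qquad ∎$$

**Lemma 5.** *Suppose that $\hat M$ has no $F_7$ minor containing $\ell$, and that $w(y)\ge\delta\ge0$ for every odd $y$. Then there is $\pi\in V^\perp$ with $w^\pi\ge0$ and $w^\pi(J)\ge\delta$ for every odd circuit $J$.*

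*Proof.* We use induction on $|E|$. The components of $M$ can be treated separately, so assume that $M$ is connected.

*Case 1: $\hat M$ is regular.* Take a regular space $U$ for $\hat M$. After changing signs, its projection on $E$ is $V$. Its circuit vectors with $t=\pm1$ project to odd vectors, so conformal decomposition gives $w(y)\ge\delta|t|$ on $U$. Apply Lemma 4 with $p=\ell$, $\mu=0$ and $\rho=\delta$.

In the remaining cases $\hat M$ is not regular. Then $\ell$ is neither a loop nor a coloop, and $\hat M$ is connected.

*Case 2: $\hat M$ is not 3-connected.* Write $\hat M$ as the 2-sum of $\hat M_1$ and $M_2$ along an element $p$, with $\ell$ in $\hat M_1$. Both parts are smaller than $\hat M$. Moreover, $\hat M_1$ is isomorphic to a minor of $\hat M$ by a map fixing $\ell$.

The element $p$ is not parallel to $\ell$, since otherwise $M$ would be disconnected. So $M$ is the 2-sum of $M_1=\hat M_1/\ell$ and $M_2$, and both are regular. Choose regular spaces $V_1$ and $U$ for them such that
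$$V=\{(y^1,y^2):(y^1,t)\in V_1\text{ and }(y^2,t)\in U\text{ for some }t\}.$$
The matroid $\hat M_1$ defines a parity $\gamma_1$ on $V_1$, and $\gamma(y^1,y^2)=\gamma_1(y^1,t)$.

Give $p$ the costs
$$w_p^\pm=\min\{w(y^2):(y^2,\pm1)\in U\}.$$
These minima are attained by circuit vectors. So each odd vector of $V_1$ gives an odd vector of $V$ with the same cost. By induction we obtain a vector $\pi^1$ for $V_1$.

Apply Lemma 4 to $U$ with $\mu=\pi_p^1$ and $\rho=w_p^{\pi^1}$. Its hypothesis holds by the definition of $w_p^\pm$, and it gives a vector $\pi^2$. Let $\pi$ consist of $\pi^2$ and the entries of $\pi^1$ other than $\pi^1_p$. Then $\pi\in V^\perp$ and $w^\pi\ge0$.

An odd circuit of $M$ comes from an odd circuit of $M_1$. If that circuit uses $p$, then $p$ is replaced by a set $J_2$ such that $J_2+p$ is a circuit of $M_2$. Since $w^\pi(J_2)\ge\rho$, the required bound follows.

*Case 3: $\hat M$ is 3-connected.* We first show that $\hat M$ has no $F_7$ minor. Such a minor would avoid $\ell$. By repeated use of (M3), it would lie in a connected minor $M'$ of $\hat M$ whose only further element is $\ell$.

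Since $M'/\ell$ is regular, we must have $M'\setminus\ell=F_7$. As $M'$ is binary and connected, $\ell$ is parallel to an element of $F_7$. Exchanging the two gives an $F_7$ minor containing $\ell$, a contradiction.

By (M2), $\hat M=F_7^*$. Hence $V$ is spanned by the signed cuts of an orientation of the complete graph on four vertices. The odd circuits are the four stars, and $V^\perp$ is the space of circulations.

Put $s=\frac12(w^++w^-)$ and $b=\frac12(w^+-w^-)$. Consider the flows $f\in b+V^\perp$ with $|f|\le s$; the flow $b$ is one of them. For $\pi=f-b$ we have $w^\pi=s-|f|$. Call this vector $r$, and let $r(v)$ be its sum over the star of a vertex $v$.

The hypothesis, applied to both signs of a star, shows that $r(v)\ge\delta$ whenever $v$ has no inflow or no outflow. Choose $f$ to minimize $\sum_e|f_e|$ and, subject to this, to minimize $\sum_v\max(\delta-r(v),0)$. Then $f$ is acyclic.

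Suppose that $r(v)<\delta$. Then $v$ is an inner vertex of a flow-carrying path from a vertex $i$ with no inflow to a vertex $j$ with no outflow. We have $r_{ij}=0$, since otherwise moving flow from the path to the edge $ij$ would decrease $\sum_e|f_e|$.

Let $o$ be the fourth vertex. From $r(i),r(j)\ge\delta$ we get
$$r_{io}\ge\delta-r_{iv}>0,\qquad r_{jo}\ge\delta-r_{jv}>0,\qquad r(o)\ge2\delta-r(v)>\delta.$$
Move a small amount of flow from the path to $i,o,j$. If the path has three edges, the first objective decreases.

Otherwise the path is $i,v,j$, and the first objective does not increase. The value $r(v)$ increases, $r(i)$ and $r(j)$ do not decrease, and $r(o)$ stays above $\delta$. So the second objective decreases. Either outcome is a contradiction. ∎

### 3.2 When one round of CG-cuts is enough

**Theorem 3.** *Let $A$ be bimodular. Then $P'=P_I$ for every $P=P(l,u)$ if and only if $A$ has no $K_4$ minor.*

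*Proof. Necessity.* Let $N$ and $S$ give a $K_4$ minor. There is a surjective homomorphism $\xi:\Lambda_N\to\mathbb Z^4$ such that the six rows in $S$, suitably signed, are the sums $\xi_i+\xi_j$. Let $P$ be defined by the equations in $N$ and the inequalities $\xi_i+\xi_j\le1$.

Integer points satisfy $\sum_i\xi_i\le1$. Indeed, if the largest entry is $t\ge1$, the sum is at most $t+3(1-t)\le1$.

On the subspace defined by $N$, every CG-cut is implied by one of the form $h\xi\le\lfloor H/2\rfloor$. Here $h$ is an integer vector in the cone of the rows of $K_4$, and $H$ is the sum of its entries. Such an $h$ is non-negative and is not a unit vector. So $H\ne1$, and $H/3\le\lfloor H/2\rfloor$. A point with $\xi=(\frac13,\frac13,\frac13,\frac13)$ therefore lies in $P'\setminus P_I$.

*Sufficiency.* By Corollary 1, we may assume that $P_I\ne\emptyset$. Let $c$ be an integer vector with a finite minimum on $P$, attained at a vertex $x^*$. We must show that its minima on $P'$ and $P_I$ agree. This is clear if $x^*$ is integer, so assume that it is not.

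Write the constraints tight at $x^*$ as $A_Ex\ge A_Ex^*$, changing signs of rows as needed. Every nonsingular $n\times n$ submatrix $B$ of $A_E$ has determinant $\pm2$, since otherwise $x^*$ would be integer. Hence $A_EB^{-1}$ is totally unimodular, the space $V=A_E\mathbb R^n$ is regular, and $A_E\mathbb Z^n$ has index 2 in $V\cap\mathbb Z^E$.

Let $\gamma$ be the parity with kernel $A_E\mathbb Z^n$. The vector $A_Ex^*$ is odd. So $x$ is integer exactly when its slack vector $y=A_E(x-x^*)$ is integer and odd.

Let $K$ be a signature. The vector $h=\frac12\sum_{i\in K}a_i$ is integer, $hx^*$ is half an odd integer, and $hx\ge hx^*$ on $P$. The resulting CG-cut is
$$y(K)\ge1. \tag{2}$$

We claim that $\hat M$ has no $F_7$ minor containing $\ell$. Suppose that it has one, on $S+\ell$, and let $N$ be the set of deleted elements. The matroid $F_7/\ell$ is a triangle with each edge doubled. So, up to signs, the integer vectors of $V$ that vanish on $N$ project onto
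$$\Gamma=\{y\in\mathbb Z^6:y_{12}+y_{34}=y_{13}+y_{24}=y_{14}+y_{23}\}.$$
Since $\ell$ is not a loop of the minor, $\gamma$ depends only on this projection. It is odd on the three circuits of size two, because these form lines with $\ell$.

Those three circuits and one triangle form a basis of $\Gamma$. After exchanging the names $14$ and $23$ if necessary, we thus have
$$\gamma(y)\equiv y_{12}+y_{13}+y_{23}\pmod 2.$$
The even vectors of $\Gamma$ are then exactly those of the form $y_{ij}=\xi_i+\xi_j$ with $\xi\in\mathbb Z^4$. They are also the vectors $A_Sx$ with $x\in\Lambda_N$. This is a $K_4$ minor, which proves the claim.

By duality, $c(x-x^*)=w^+y$ for some $w^+\ge0$. Let $\delta$ be the minimum of $w^+y$ over the non-negative odd vectors $y$. By Theorem 1(d), the minimum of $c$ on $P_I$ is $cx^*+\delta$.

Put $w_e^-=\delta$ for all $e$. Then every odd vector has cost at least $\delta$, so Lemma 5 supplies $\pi\in V^\perp$. By (M1), there are multipliers $\lambda_K\ge0$ on the signatures with
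$$\sum_K\lambda_K\ge\delta,\qquad\sum_{K\ni e}\lambda_K\le w_e^\pi\le w_e^++\pi_e\quad\text{for all } e\in E.$$
For $x\in P'$, the cuts (2) now give
$$c(x-x^*)=(w^++\pi)y\ge\sum_K\lambda_K\,y(K)\ge\delta. \qquad ∎$$

### 3.3 Back to the conjecture of Gerards and Schrijver

The conjecture uses its own notion of minor [6, 5], which we call a *pivot minor*. It allows deleting, permuting and negating rows or columns, halving an even row, and pivoting on an entry 1. The conjecture states that a totally half-modular matrix has the Edmonds-Johnson property if and only if it has neither
$$A_3=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix}\qquad\text{nor}\qquad A_4=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}$$
as a pivot minor. The "only if" part is known (see [5]).

**Corollary 2.** *Let $A_0$ be an integer matrix whose subdeterminants all lie in $\{0,\pm1,\pm2\}$. Then $A_0$ has the Edmonds-Johnson property if and only if $A_4$ is not a pivot minor of $A_0$. In particular, the conjecture holds for these matrices.*

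*Proof.* The matrix $A=\binom{A_0}{I}$ is bimodular. By Theorem 3, it suffices to turn a $K_4$ minor of $A$, given by $N$ and $S$, into a pivot minor $A_4$ of $A_0$.

While $\Lambda_{N\cup S}\ne\{0\}$, some unit row takes the value 1 on it. Adding that row to $N$ does not change $A_S\Lambda_N$. So we may assume that $\Lambda_N$ has rank 4, with integer coordinates $\xi_1,\dots,\xi_4$ in which the rows in $S$ are the sums $\xi_i+\xi_j$.

A pivot is a unimodular change of variables that exchanges a row with a unit row. Deleting a column sets a unit row to zero. To set any other non-zero row to zero, halve it if it is even, pivot on an entry $\pm1$, and delete the column. Such an entry exists because $d\le2$ keeps all entries in $\{0,\pm1,\pm2\}$. In this way, the restriction to $\Lambda_N$ is a pivot minor.

Its four unit rows generate all integer linear forms on $\Lambda_N$. So one of them, $\sum_i\omega_i\xi_i$, has an odd coefficient sum $\sigma$.

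Setting the three rows at vertex $i$ to zero leaves the line generated by the vector with $\xi_i=-1$ and all other entries 1. The chosen row takes the odd value $\sigma-2\omega_i$ there. Since $d\le2$, this value is $\pm1$. Summing over $i$ gives $|2\sigma|\le4$, so $\sigma=\pm1$.

Up to sign, every $\omega_i$ is then 0 or 1, and the row is a single coordinate, say $\xi_1$.

The rows $\xi_1$ and $v_j=\xi_1+\xi_j$, for $j=2,3,4$, form a unimodular basis. By basis exchange modulo 2, pivots on entries $\pm1$ make them the unit rows. The other three rows of $S$ become $v_j+v_k-2\xi_1$. Deleting the remaining rows and negating one column gives $A_4$. ∎

The bound 2 cannot be improved. Non-zero subdeterminants of totally half-modular matrices are powers of 2 up to sign, and the counterexample $A_6$ of [5] has largest subdeterminant 4 in absolute value.

The three counterexamples in [5], with their unit rows, all have $T$ as a minor. We do not know whether the conjecture holds whenever $\binom{A_0}{I}$ is semi-unimodular. That would contain both Corollary 2 and the theorem of [9]. We also do not know whether semi-unimodularity can be recognized in polynomial time.
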